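# OPTIMAL AVERAGE SENSITIVITY OF DECISION TREE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision tree can serve as an explanation only if its structure survives small changes to the training data. Hara and Yoshida (2023) measured this stability by average sensitivity. For $n$ data points, depth $B$, and a rule set $\Omega$, their bound for a $(1-\epsilon)$-approximation is $O(B^2 2^B\log|\Omega|/(\epsilon n))$, and they left lower bounds open. We determine the optimal trade-off. For binary classification, we give an algorithm with average sensitivity $O(B^{3/2}2^B\log|\Omega|/(\epsilon n))$. We prove that this is optimal up to a constant factor when $|\Omega|\ge B^2$, $\epsilon$ is below an absolute constant, and $n$ is large. We also obtain matching bounds for every finite number of labels.

## 1 INTRODUCTION

Decision trees are often chosen over more accurate models because people can read them. This advantage is lost if dropping one training point produces a different tree, since the reader then cannot tell which rules reflect the data. A learning algorithm should therefore be judged by the stability of its output as well as by its accuracy.

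Hara & Yoshida (2023) formalized this requirement using *average sensitivity* (Varma & Yoshida, 2021), here the expected number of nodes that change when a random training point is deleted. Their main theorem states approximation ratio $(1-\epsilon)^B$ with average sensitivity $O(B2^B\log|\Omega|/(\epsilon n))$. For ratio $1-\epsilon$, the bound becomes $O(B^22^B\log|\Omega|/(\epsilon n))$. One factor of $B$ comes from dividing the error among the levels of the tree, and the other from adding up their sensitivities. They posed the hardness of this trade-off as an open problem.

In this paper, we improve their bound and prove that the improvement is the best possible. For a label set $\mathcal Y$, define
$$\Gamma:=B^{3/2}\sqrt{\min\{B,\log|\mathcal Y|\}}\;\log|\Omega|+\log|\mathcal Y|. \tag{1}$$
We design a $(1-\epsilon)$-approximation algorithm with average sensitivity $O(2^B\Gamma/(\epsilon n))$ (Theorem 4.1). It evaluates each rule by a smoothed value of the subtrees below it. The influences of one data point on successive levels then form the increments of a bounded martingale, so they cannot all be large.

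The same bound holds when the two runs share their random bits. For a bounded number of labels, it even holds for every individual deletion (Theorem 5.1).

Finally, we prove a matching lower bound for all algorithms, regardless of running time (Theorem 6.1). Table 1 summarizes the results.

Table 1: Average sensitivity of a $(1-\epsilon)$-approximation, in units of $2^B/(\epsilon n)$ and up to constant factors.

| Labels | Stated by Hara & Yoshida (2023) | This paper (upper and lower bound) |
|---|---|---|
| $\lvert\mathcal Y\rvert=O(1)$ | $B^2\log\lvert\Omega\rvert$ | $B^{3/2}\log\lvert\Omega\rvert$ |
| $\log\lvert\mathcal Y\rvert\le B$ | $B^2\log\lvert\Omega\rvert$ | $B^{3/2}\sqrt{\log\lvert\mathcal Y\rvert}\,\log\lvert\Omega\rvert$ |
| $\log\lvert\mathcal Y\rvert>B$ | $B^2\log\lvert\Omega\rvert$ (see Section 4) | $B^2\log\lvert\Omega\rvert+\log\lvert\mathcal Y\rvert$ |

## 2 RELATED WORK

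**Stable Decision Trees** The closest work is that of Hara & Yoshida (2023), who apply the exponential mechanism (McSherry & Talwar, 2007) to exact optimal scores at each node. We know of no later improvement of their bound. Bertsimas & Digalakis (2023) study stability under a different tree distance. Bressan et al. (2023) maintain trees under updates, with a guarantee on the gain of each split.

**Average Sensitivity** Kumabe & Yoshida (2022) stabilize dynamic programs by recursive use of the exponential mechanism, and we borrow from them the idea of randomizing its scale. Sensitivity lower bounds for approximation algorithms are known for constraint satisfaction and graph problems (Fleming & Yoshida, 2024; Yoshida & Zhang, 2026; Wang & Yoshida, 2026). They rely on PCPs or locally testable codes and concern the Hamming distance.

**Soft Dynamic Programming** Replacing the maximum in a Bellman equation by log-sum-exp is standard in reinforcement learning (e.g., Haarnoja et al., 2017). Node-dependent temperatures appear in the smoothing of sequential games (Hoda et al., 2010). The martingale inequality we use is also known: it goes back to Mertens & Zamir (1977), and our proof follows Neyman (2013). Our contribution here is to show that this inequality controls the structural distance between learned trees.

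**Fingerprinting** Our lower bound adapts the fingerprinting method of differential privacy (Bun et al., 2014). In particular, we follow Steinke & Ullman (2017) in using a concentrated prior to obtain the logarithm of the number of candidates. Epasto et al. (2020) prove a related logarithmic bound for a single soft maximum. We also use the Cauchy–Schwarz argument for decision trees of O'Donnell & Servedio (2007). The new ingredient is an instance in which the costs of different levels add up.

## 3 PRELIMINARIES

Logarithms are natural unless a base is shown, and $[k]=\{1,\dots,k\}$.

### 3.1 DECISION TREE

Fix an input space $\mathcal X$, a finite label set $\mathcal Y$, and a finite set $\Omega$ of *decision rules* $\mathcal X\to\{0,1\}$, with $|\mathcal Y|,|\Omega|\ge2$. A *decision tree* $\phi$ is a rooted binary tree with a rule at each internal node and a label at each leaf. An input $x$ descends according to the answers of the rules and receives the label $\phi(x)$ of the leaf it reaches. For $B\ge1$, let $\mathcal T_B$ be the set of trees of depth at most $B$.

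For training data $\mathcal L=((x_1,y_1),\dots,(x_n,y_n))$, the *total score* $s(\phi,\mathcal L)$ counts the indices $i$ with $\phi(x_i)=y_i$. Let $\mathrm{opt}_B(\mathcal L)=\max_{\phi\in\mathcal T_B}s(\phi,\mathcal L)$. This maximum is at least $n/|\mathcal Y|$. It is attained by a complete tree of depth $B$, since a leaf can be split into two leaves with the same label.

We identify a node with its *path* $h=((\omega_1,b_1),\dots,(\omega_d,b_d))$, the list of rules and answers leading to it. We write $|h|=d$ and denote the root by $\emptyset$. An input $x$ *follows* $h$ if $\omega_j(x)=b_j$ for all $j$. The *choice* at a node is its rule or its label.

Represent a tree by the set of pairs (path, choice) of its nodes. The distance $d_{\mathrm{DT}}(\phi,\phi')$ is the size of the symmetric difference of the two sets. This is the distance of Hara & Yoshida (2023): it equals the total number of nodes if the roots make different choices, and otherwise it is the sum of the distances between corresponding subtrees.

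### 3.2 AVERAGE SENSITIVITY

Let $\mathcal L^{(i)}$ be $\mathcal L$ without its $i$th point. For two random trees, let $d_{\mathrm{EM}}$ be the minimum of $\mathbf E\,d_{\mathrm{DT}}$ over all couplings. The *average sensitivity* of a randomized algorithm $A$ on $\mathcal L$ is
$$\frac1n\sum_{i=1}^n d_{\mathrm{EM}}\big(A(\mathcal L),A(\mathcal L^{(i)})\big). \tag{2}$$

## 4 DECISION TREE CONSTRUCTION

This section presents our algorithm, whose guarantee is as follows.

**Theorem 4.1.** *Given training data $\mathcal L$ of size $n\ge1$, a depth $B$, and $\epsilon\in(0,1)$, the algorithm SOFTDT outputs $\phi\in\mathcal T_B$ with $\mathbf E[s(\phi,\mathcal L)]\ge(1-\epsilon)\mathrm{opt}_B(\mathcal L)$ and has average sensitivity $O\big(\frac{2^B\Gamma}{\epsilon n}\big)$.*

In the parametrization of Hara and Yoshida, this gives the following.

**Corollary 4.2.** *For every $\epsilon\in(0,1)$, the ratio $(1-\epsilon)^B$ is attainable with average sensitivity $O\big(\frac{2^B\Gamma}{B\epsilon n}\big)$. For a bounded number of labels, this is $O\big(\frac{\sqrt B\,2^B\log|\Omega|}{\epsilon n}\big)$.*

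The bound stated by Hara and Yoshida does not involve $|\mathcal Y|$. Their algorithm labels leaves deterministically, and their proof charges this step an additive $n$ in the sum over deletions, which the stated bound omits. We randomize the labels as well, and Theorem 6.1 shows that the resulting term $\log|\mathcal Y|$ is necessary. Their bound should thus be read for $\log|\mathcal Y|=O(B^2\log|\Omega|)$, and in that range ours is never worse.

The algorithm is built on a procedure GROW that takes an additive error budget $\Delta>0$. Let $\mathcal A_d$ be the set of choices at depth $d$, that is, $\Omega$ for $d<B$ and $\mathcal Y$ for $d=B$. Set
$$\lambda_d=\frac{2^{d+1}B\log|\Omega|}{\Delta}\quad(d<B),\qquad \lambda_B=\frac{2^{B+1}\log|\mathcal Y|}{\Delta}. \tag{3}$$
For a path $h$ of length $d$ and $a\in\mathcal A_d$, define from the bottom up
$$Q(h,a)=\begin{cases}\sum_{i=1}^n 1[x_i\text{ follows }h,\ y_i=a]&(d=B),\\ V(h\circ(a,0))+V(h\circ(a,1))&(d<B),\end{cases} \tag{4}$$
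$$V(h)=\frac1{\lambda_d}\log\Big(\frac1{|\mathcal A_d|}\sum_{a\in\mathcal A_d}e^{\lambda_dQ(h,a)}\Big),\qquad p_h(a)=\frac{e^{\lambda_d(Q(h,a)-V(h))}}{|\mathcal A_d|}, \tag{5}$$
where $\circ$ appends a step to a path. Each $p_h$ is a probability distribution on $\mathcal A_d$.

---

**Algorithm 1:**

**Procedure** GROW($\mathcal L,B,\Delta$)

1. Compute $Q$, $V$, and $p_h$ for all paths by (3)–(5).
2. Starting at the root, draw the choice at each node $h$ from $p_h$, down to depth $B$.
3. **return** the resulting complete tree.

**Procedure** SOFTDT($\mathcal L,B,\epsilon$)

4. Draw $U$ uniformly from $[0,1)$.
5. $\Delta\leftarrow\frac\epsilon2\exp\big(\lfloor\log(1+\mathrm{opt}_B(\mathcal L))-U\rfloor+U\big)$.
6. **return** GROW($\mathcal L,B,\Delta$).

---

The algorithm uses $O(|\Omega|^B(n+2^B|\mathcal Y|))$ rule evaluations and operations on reals, as does the exhaustive dynamic program for $\mathrm{opt}_B(\mathcal L)$.

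To see where the gain comes from, follow one data point down the tree as it is grown. Let $X_d$ be the probability that the point will be classified correctly, given the first $d$ choices on its path. We show that its influence on level $d$ is proportional to $\mathbf E|X_{d+1}-X_d|$. Bounding each level separately gives a total of $O(B)$. However, $(X_d)$ is a martingale in $[0,1]$, so the total is $O(\sqrt B)$. The proofs are in Appendices A and B.

## 5 EXPECTED DETERMINISTIC AVERAGE SENSITIVITY

A user who retrains a tree needs a concrete way to realize the coupling in (2). For this reason, Hara & Yoshida (2023) also study the *expected deterministic average sensitivity*
$$\mathbf E_\pi\Big[\frac1n\sum_{i=1}^n d_{\mathrm{DT}}\big(A_\pi(\mathcal L),A_\pi(\mathcal L^{(i)})\big)\Big], \tag{6}$$
where $A_\pi$ is $A$ run with random seed $\pi$. This quantity is at least (2).

Our seed consists of $U$ and an independent rate-one exponential variable $E_{h,a}$ for each path $h$ and choice $a$. Line 2 selects the $a$ that minimizes $E_{h,a}/p_h(a)$, which has distribution $p_h$. This is a standard form of correlated sampling (see Angel & Spinka, 2019).

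**Theorem 5.1.** *With this implementation, SOFTDT has expected deterministic average sensitivity $O\big(\frac{2^B\Gamma}{\epsilon n}\big)$. Moreover, for every $i\in[n]$,*
$$\mathbf E_\pi\, d_{\mathrm{DT}}\big(A_\pi(\mathcal L),A_\pi(\mathcal L^{(i)})\big)=O\Big(\frac{2^B(B^{3/2}\log|\Omega|+\log|\mathcal Y|)}{\epsilon\cdot\mathrm{opt}_B(\mathcal L)}\Big).$$

Hence, whenever the optimal accuracy is bounded away from zero, the $B^{3/2}$ dependence holds for the worst deletion and for any number of labels.

## 6 LOWER BOUND

We now show that the bound $O(2^B\Gamma/(\epsilon n))$ cannot be improved, even for Boolean features.

**Theorem 6.1.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $B\ge1$, $M\ge\max\{2,B^2\}$, and $\mathcal X=\{\pm1\}^M$, and let $\Omega$ consist of the $M$ rules that test one coordinate. Let $|\mathcal Y|\ge2$, $0<\epsilon\le\epsilon_0$, and*
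$$n\ge 2^{B+1}|\mathcal Y|\log(|\Omega|+|\mathcal Y|)/\epsilon^2. \tag{7}$$
*Suppose that a randomized algorithm $A$ outputs trees in $\mathcal T_B$ and satisfies $\mathbf E[s(A(\mathcal L),\mathcal L)]\ge(1-\epsilon)\mathrm{opt}_B(\mathcal L)$ for all $\mathcal L$ of size $n$. Then its average sensitivity on some $\mathcal L$ of size $n$ is at least $c\cdot\frac{2^B\Gamma}{\epsilon n}$.*

For binary labels, the hard instance rewards a majority vote of $\Theta(B)$ weak features. Each has bias of order $\epsilon/\sqrt B$ and is hidden among many candidates. Finding these features makes every level sensitive.

The difficulty is that a change near the root lets an algorithm revise all lower levels at no further cost in $d_{\mathrm{DT}}$. We therefore give each point an *address*, so that it carries information only about nodes consistent with that address. We also add *anchor* points, which force the tree to have full depth and to select each weak feature before reading the corresponding address bit. The proof is in Appendix C.

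## 7 CONCLUSION

We showed that the optimal average sensitivity of $(1-\epsilon)$-approximate decision tree learning is $\Theta(2^B\Gamma/(\epsilon n))$ in the range of Theorem 6.1. The upper bound holds for all parameters, but its optimality remains open for fewer than $B^2$ rules and for samples smaller than (7). We did not optimize the constants, and those in the lower bound are very small. Like the algorithm it improves, SOFTDT takes time exponential in $B$. It would be useful to know whether a limited-lookahead version is more stable in practice.

## A ANALYSIS OF GROW

In this section $\Delta$ is fixed, and GROW is implemented as in Section 5. Let $\psi(q)=q\sqrt{\log(e/q)}$ for $q\in(0,1]$. Its derivative is $\sqrt u-1/(2\sqrt u)$ with $u=\log(e/q)\ge1$. Hence $\psi$ is increasing and concave, and $\psi\le1$.

**Theorem A.1.** *Let $\phi$ and $\phi^{(i)}$ be the outputs of GROW on $\mathcal L$ and $\mathcal L^{(i)}$ with the same $\Delta$ and the same seed, and let $q_i=\Pr[\phi(x_i)=y_i]$. Then $\mathbf E[s(\phi,\mathcal L)]\ge\mathrm{opt}_B(\mathcal L)-\Delta$, and for every $i$,*
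$$\mathbf E\,d_{\mathrm{DT}}(\phi,\phi^{(i)})\le\frac{2^{B+4}}{\Delta}\Big(B\log|\Omega|\cdot\min\{\sqrt B\,\psi(q_i),\,Bq_i\}+q_i\log|\mathcal Y|\Big). \tag{8}$$

The two assertions are Lemmas A.2 and A.3.

### A.1 APPROXIMATION GUARANTEE

**Lemma A.2.** $\mathbf E[s(\phi,\mathcal L)]\ge V(\emptyset)\ge\mathrm{opt}_B(\mathcal L)-\Delta$.

*Proof.* For $|h|=d$, (5) gives
$$Q(h,a)=V(h)+\frac{\log(|\mathcal A_d|\,p_h(a))}{\lambda_d}.$$
The entropy of $p_h$ is at most $\log|\mathcal A_d|$, so $\mathbf E_{a\sim p_h}Q(h,a)\ge V(h)$. By (4) and backward induction, the subtree grown from $h$ has expected score at least $V(h)$ on the points that follow $h$. This proves the first inequality.

The same identity gives $V(h)\ge Q(h,a)-\log|\mathcal A_d|/\lambda_d$ for every $a$. Applying this at every node of a complete optimal tree yields
$$V(\emptyset)\ge\mathrm{opt}_B(\mathcal L)-\sum_{d=0}^B\frac{2^d\log|\mathcal A_d|}{\lambda_d}=\mathrm{opt}_B(\mathcal L)-\Delta.\qquad\square$$

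### A.2 AVERAGE SENSITIVITY

We delete a point continuously. For $w\in[0,1]^n$, multiply the $i$th term in the first line of (4) by $w_i$. Write $p^w_h$ for the resulting distributions and $\phi^w$ for the resulting tree, using one seed for all $w$. Then $\phi$ corresponds to the all-ones vector, and $\phi^{(i)}$ to the same vector with $w_i=0$.

**Lemma A.3.** *Inequality (8) holds.*

*Proof.* We use two claims, whose proofs follow this one.

**Claim A.4.** *For all $w,w'$,*
$$\mathbf E\,d_{\mathrm{DT}}(\phi^w,\phi^{w'})\le\sum_h2^{B-|h|+2}\Pr[h\in\phi^w]\,\|p_h^w-p_h^{w'}\|_1.$$

**Claim A.5.** *If $X_0,\dots,X_B$ is a martingale in $[0,1]$ with $X_0=q>0$, then*
$$\sum_{d<B}\mathbf E|X_{d+1}-X_d|\le q\sqrt{2B\log(1/q)}.$$

Vary $w_i$ over $[0,1]$, keep the other weights at one, and write $\partial=\partial/\partial w_i$. Partition $[0,1]$, apply the triangle inequality and Claim A.4, and let the mesh tend to zero. There are finitely many paths and all probabilities are smooth in $w_i$, so
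$$\mathbf E\,d_{\mathrm{DT}}(\phi,\phi^{(i)})\le\int_0^1\sum_h2^{B-|h|+2}\Pr[h\in\phi^w]\,\|\partial p_h^w\|_1\,dw_i. \tag{9}$$

Fix $w$. If $x_i$ follows $h$, let $q(h)$ be the probability that the subtree grown from $h$ assigns $y_i$ to $x_i$. Let $q(h,a)$ be the same probability given the choice $a$ at $h$. If $x_i$ does not follow $h$, set both to zero. By (5), $\partial V(h)=\sum_ap_h^w(a)\,\partial Q(h,a)$. Backward induction using (4) then gives $\partial Q(h,a)=q(h,a)$ and $\partial V(h)=q(h)$. Therefore
$$\partial p^w_h(a)=\lambda_{|h|}\,p_h^w(a)\,\big(q(h,a)-q(h)\big).$$

Let $h_d$ be the node of $\phi^w$ at depth $d$ that $x_i$ follows, and let $a_d$ be the choice there. Put $X_d=q(h_d)$ for $d\le B$ and $X_{B+1}=1[\phi^w(x_i)=y_i]$. Then $X_{d+1}=q(h_d,a_d)$, so $(X_d)$ is a martingale, and
$$\sum_{|h|=d}\Pr[h\in\phi^w]\,\|\partial p_h^w\|_1=\lambda_d\,\mathbf E|X_{d+1}-X_d|.$$
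By (3), the integrand in (9) equals
$$\frac{2^{B+3}}\Delta\Big(B\log|\Omega|\sum_{d<B}\mathbf E|X_{d+1}-X_d|+\log|\mathcal Y|\cdot\mathbf E|X_{B+1}-X_B|\Big).$$
Each expectation is at most $\mathbf EX_{d+1}+\mathbf EX_d=2X_0$. By Claim A.5, the sum over $d<B$ is also at most $2\sqrt B\,\psi(X_0)$.

Finally, log-sum-exp is convex and nondecreasing in each argument, so $V(\emptyset)$ is convex in $w$ by induction. Hence $X_0=\partial V(\emptyset)$ is nondecreasing in $w_i$, and $X_0\le q_i$ throughout the integral. Since $\psi$ is increasing, (8) follows. $\square$

*Proof of Claim A.4.* Fix $h$, and write $p=p_h^w$, $p'=p_h^{w'}$, and $t=\|p-p'\|_1/2$. Both runs select $a$ at $h$ exactly when $E_{h,b}>E_{h,a}\max\{p(b)/p(a),p'(b)/p'(a)\}$ for all $b\ne a$. This has probability
$$\frac1{\sum_b\max\{p(b)/p(a),\,p'(b)/p'(a)\}}\ge\frac{\min\{p(a),p'(a)\}}{1+t}.$$
Summing over $a$, the selections differ with probability at most $1-\frac{1-t}{1+t}\le2t$. This event is independent of the event $h\in\phi^w$, which depends only on variables at proper prefixes of $h$.

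The distance $d_{\mathrm{DT}}$ is the total size of the subtrees rooted at paths that lie in both trees and receive different choices. Each such path $h$ contributes less than $2^{B-|h|+2}$. $\square$

*Proof of Claim A.5.* For a nonnegative random variable $Y$ with mean $x$, Pinsker's inequality states that $(\mathbf E|Y-x|)^2\le2x(\mathbf E[Y\log Y]-x\log x)$. Let $H_d=\mathbf E[X_d\log X_d]$. Applying the inequality to $X_{d+1}$ given the past, and then Cauchy–Schwarz, gives
$$(\mathbf E|X_{d+1}-X_d|)^2\le2q\,(H_{d+1}-H_d).$$
Since $H_B\le0$ and $H_0=q\log q$, the right-hand sides sum to at most $2q^2\log(1/q)$. Cauchy–Schwarz over $d$ completes the proof. $\square$

## B ANALYSIS OF SOFTDT

*Proof of Theorems 4.1 and 5.1.* Write $\mathrm{opt}=\mathrm{opt}_B(\mathcal L)\ge1$. Line 5 ensures that
$$\frac{\epsilon\cdot\mathrm{opt}}{2e}\le\Delta\le\epsilon\cdot\mathrm{opt}.$$
The approximation guarantee thus follows from Theorem A.1.

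Let $\Delta^{(i)}$ be the budget computed from $\mathcal L^{(i)}$ with the same $U$. A deletion lowers the optimum by zero or one. It can lower it only if a fixed optimal tree classifies the deleted point correctly, which holds for $\mathrm{opt}$ indices. For each of these indices,
$$\Pr[\Delta^{(i)}\ne\Delta]\le\log(1+\mathrm{opt})-\log\mathrm{opt}\le1/\mathrm{opt}.$$
Any two trees in $\mathcal T_B$ are at distance less than $2^{B+2}$. Changes of the budget therefore contribute at most $2^{B+2}/\mathrm{opt}$ for each $i$, and at most $2^{B+2}$ to the sum over $i$.

For the values of $U$ with $\Delta^{(i)}=\Delta$, we apply (8) conditionally on $U$. Since $q_i,\psi(q_i)\le1$, this proves the second assertion of Theorem 5.1.

For every $U$, we have $\sum_iq_i=\mathbf E[s(\phi,\mathcal L)\mid U]\le\mathrm{opt}$. As $\psi$ is concave and increasing,
$$\sum_i\psi(q_i)\le n\,\psi(\mathrm{opt}/n)=\mathrm{opt}\sqrt{\log(en/\mathrm{opt})}\le\mathrm{opt}\sqrt{3\log|\mathcal Y|}.$$
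Hence the right-hand sides of (8) sum to $O(2^B\Gamma\cdot\mathrm{opt}/\Delta)=O(2^B\Gamma/\epsilon)$. Dividing by $n$ bounds (6), and therefore (2). $\square$

*Proof of Corollary 4.2.* If $\epsilon B\le1$, run SOFTDT with parameter $\epsilon B/2$, and note that $1-\epsilon B/2\ge e^{-\epsilon B}\ge(1-\epsilon)^B$. Otherwise, run it with parameter $1/2$ with probability $1/(\epsilon B)$, and return a fixed leaf with the remaining probability. The ratio is at least $1/(2\epsilon B)\ge e^{-\epsilon B}$. In both cases the sensitivity bound follows from Theorem 4.1. $\square$

## C MISSING PROOFS OF SECTION 6

Fix an algorithm $A$ as in Theorem 6.1, and let $\beta$ be its maximum average sensitivity over training data of size $n$. Take $\epsilon_0=1/(2\cdot10^6)$, and let $C$ be an absolute constant with $\log\lfloor\sqrt C\rfloor\ge2\cdot10^4$. We write $\gtrsim$ for inequality up to a positive absolute constant.

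### C.1 FINGERPRINTING

A *test family* consists of an integer $K\ge2$, a number $\tau\in(0,1/2]$, a finite set $J$, and the following objects. First, for each $\theta\in[0,\tau]^J$ there is a probability distribution on points $z=(x,y)$ of the form
$$P_\theta(z)=P_0(z)\prod_{j\in J}(1+\theta_j\xi_j(z)),\qquad\xi_j(z)\in\{-1,0,1\}.$$
Second, there are functions $f_j:\mathcal T_B\to[0,\infty)$ and a number $F>0$ such that, for all $\phi,\phi',z$,
$$\sum_jf_j(\phi)\le F,\qquad\sum_j|\xi_j(z)|\,|f_j(\phi)-f_j(\phi')|\le d_{\mathrm{DT}}(\phi,\phi'). \tag{10}$$

Given a test family, draw the $\theta_j$ independently with density proportional to $K^{-t/\tau}$ on $[0,\tau]$. Then draw $\mathcal L=(z_1,\dots,z_n)$ from $P_\theta^n$, and let $\phi=A(\mathcal L)$. Define
$$Z=\frac1{\tau F}\sum_j\theta_jf_j(\phi),\qquad\mathrm{acc}_\theta(\phi)=\Pr_{(x,y)\sim P_\theta}[\phi(x)=y],\qquad\mathrm{acc}^*=\mathbf E\max_{\phi'\in\mathcal T_B}\mathrm{acc}_\theta(\phi').$$
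We have $\Pr[\theta_j\ge\tau/2]=1/(\sqrt K+1)$. Among any $K$ distinct coordinates, one is therefore at least $\tau/2$ with probability at least $1-e^{-K/(\sqrt K+1)}\ge1/2$. Hence
$$\mathbf E\max\{\theta_{j_1},\dots,\theta_{j_K}\}\ge\tau/4. \tag{11}$$

The first lemma says that an algorithm that finds large coordinates of $\theta$ is sensitive.

**Lemma C.1.** *If $K\ge\lfloor\sqrt C\rfloor$ and $\mathbf EZ\ge10^{-4}$, then $\beta\gtrsim F\log K/(\tau n)$.*

*Proof.* Let $g_j(\theta)=\mathbf E[f_j(\phi)\mid\theta]$, a polynomial that is nonnegative on $[0,\tau]^J$. Let $\chi_j=\xi_j/(1+\theta_j\xi_j)$, so that $\partial P_\theta/\partial\theta_j=\chi_jP_\theta$. Then $|\chi_j|\le2|\xi_j|$, and differentiating $\sum_zP_\theta(z)=1$ shows that $\chi_j$ has mean zero under $P_\theta$. Given $\theta$, the tree $A(\mathcal L^{(i)})$ is independent of $z_i$. Hence
$$\sum_j\theta_j\frac{\partial g_j}{\partial\theta_j}=\sum_{i=1}^n\mathbf E\Big[\sum_j\theta_j\chi_j(z_i)\big(f_j(A(\mathcal L))-f_j(A(\mathcal L^{(i)}))\big)\,\Big|\,\theta\Big].$$
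By (10), the function $\sum_j\theta_j\chi_j(z_i)f_j(\cdot)$ is $2\tau$-Lipschitz in $d_{\mathrm{DT}}$. Using an optimal coupling for each $\mathcal L$ and $i$, the right-hand side is at most $2\tau n\beta$.

Let $\rho$ be the density of $\theta_j$, so that $\rho'=-(\log K/\tau)\rho$. For a polynomial $g$ that is nonnegative on $[0,\tau]$, integration by parts gives
$$\int_0^\tau(g+tg')\rho\,dt=\tau g(\tau)\rho(\tau)+\frac{\log K}\tau\int_0^\tau tg\rho\,dt\ge\frac{\log K}\tau\int_0^\tau tg\rho\,dt.$$
Apply this to $g_j$ in the variable $\theta_j$, average over the other variables, and sum over $j$. We obtain $F\log K\cdot\mathbf EZ\le F+2\tau n\beta$. Since $\log K\cdot\mathbf EZ\ge2$, it follows that $\beta\ge F\log K\cdot\mathbf EZ/(4\tau n)$. $\square$

The second lemma transfers the approximation guarantee from the sample to $P_\theta$.

**Lemma C.2.** $\mathbf E\,\mathrm{acc}_\theta(\phi)\ge(1-3\epsilon)\,\mathrm{acc}^*$.

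*Proof.* A tree is determined by its choices listed in preorder, so $\log|\mathcal T_B|\le2^{B+1}\log(|\Omega|+|\mathcal Y|)$. By (7) and $\mathrm{acc}^*\ge1/|\mathcal Y|$, this is at most $\epsilon^2n\,\mathrm{acc}^*$.

For fixed $\theta$ and $\phi'$, we have $\mathbf E(1+\epsilon)^{s(\phi',\mathcal L)}\le\exp(\epsilon n\,\mathrm{acc}_\theta(\phi'))$. Bounding a maximum by a sum and using Jensen's inequality,
$$\mathbf E\max_{\phi'\in\mathcal T_B}\big[\log(1+\epsilon)\,s(\phi',\mathcal L)-\epsilon n\,\mathrm{acc}_\theta(\phi')\big]\le\log|\mathcal T_B|\le\epsilon^2n\,\mathrm{acc}^*.$$
Also $\mathbf E\,s(\phi,\mathcal L)\ge(1-\epsilon)\mathbf E\,\mathrm{opt}_B(\mathcal L)\ge(1-\epsilon)n\,\mathrm{acc}^*$, and $\log(1+\epsilon)\ge\epsilon(1-\epsilon)$. Thus $\mathbf E\,\mathrm{acc}_\theta(\phi)\ge((1-\epsilon)^2-\epsilon)\,\mathrm{acc}^*$. $\square$

### C.2 THE MAIN CONSTRUCTION

**Lemma C.3.** *If $B\ge3$ and $M\ge C$, then*
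$$\beta\gtrsim\frac{2^BB^{3/2}\sqrt{\min\{B,\log|\mathcal Y|\}}\,\log M}{\epsilon n}.$$

*Proof.* Let $r=\min\{\lfloor\log_2|\mathcal Y|\rfloor,\lfloor(B-1)/2\rfloor\}$. Let $m$ be the largest odd integer with $2rm\le B-1$, and put $T=rm$. Then $r\ge\frac14\min\{B,\log|\mathcal Y|\}$. Also $B/6\le T<B/2$, because $B\le2r(m+2)\le6T$. Set
$$K=\lfloor\sqrt M\rfloor,\qquad\gamma=1000\epsilon\le1/2000,\qquad\tau=\gamma/\sqrt{rB}.$$
Identify $2^r$ of the labels with $\{\pm1\}^r$. Split $[T]$ into $r$ blocks of size $m$, and let $b(t)$ be the block containing $t$. For a vector in $\{\pm1\}^T$, let $\mathrm{Maj}_b$ be its majority sign in block $b$.

**Features.** We group the coordinates into *gadgets*.

- For $t\in[T]$, gadget $t$ has $K$ *candidates* $u_{t,1},\dots,u_{t,K}$ and two *address features* $v_{t,+},v_{t,-}$.
- There are $B-2T-1$ *filler* gadgets with one feature each.
- The *last* gadget has two features $o_+,o_-$.

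This uses $TK+B+1\le K^2\le M$ coordinates, since $K\ge B$. The remaining coordinates are *dummies* and always equal $+1$.

**Anchor points.** Draw $c_1,\dots,c_T$, all address features, all fillers, and $o$ as independent uniform signs. Set $u_{t,k}=c_t$ for all $k$, and set $o_+=o_-=o$. The *value* of gadget $t$ is $v_{t,c_t}$, that of a filler is its feature, and that of the last gadget is $o$. The label has $y_1$ equal to the product of all gadget values, and $y_b=\mathrm{Maj}_b(c_1,\dots,c_T)$ for $b\ge2$.

**Signal points.** Let $J$ consist of the triples $(t,\alpha,k)$ with $t\in[T]$, $\alpha\in\{\pm1\}^{t-1}$, and $k\in[K]$. Draw the label $y\in\{\pm1\}^r$, an *address* $a\in\{\pm1\}^T$, and the fillers independently and uniformly. Set $v_{t,+}=v_{t,-}=a_t$, $o_+=+1$, and $o_-=-1$. Given these, draw the candidates independently, where $u_{t,k}$ has mean $\mu_{t,k}\,y_{b(t)}$ and
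$$\mu_{t,k}=1[a_t=+1]\cdot\theta_{t,a_{<t},k},\qquad a_{<t}=(a_1,\dots,a_{t-1}).$$

The distribution $P_\theta$ produces an anchor with probability $\eta=1/(2^r+1)$ and a signal point otherwise. The two kinds have disjoint supports, as the last gadget shows. Thus $P_\theta$ has the required form, with
$$\xi_{t,\alpha,k}=1[a_{<t}=\alpha,\ a_t=+1]\,u_{t,k}\,y_{b(t)}$$
on signal points and $\xi_{t,\alpha,k}=0$ elsewhere. Writing $\mathrm{anc}$ and $\mathrm{sig}_\theta$ for the accuracies on the two kinds, we have
$$\mathrm{acc}_\theta(\phi)/\eta=\mathrm{anc}(\phi)+2^r\,\mathrm{sig}_\theta(\phi). \tag{12}$$

**Test functions.** The query at a node is *legal* if it is one of the following:

- a candidate of a gadget that the path has not yet queried;
- the feature $v_{t,\sigma}$, when the only earlier query to gadget $t$ was a candidate with answer $\sigma$;
- a feature of a filler or of the last gadget, when the path has not yet queried that gadget.

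A node is *clean* if all queries strictly above it are legal. A *full leaf* is a clean node of depth $B$. An *exit* is a clean node of smaller depth that is a leaf or makes an illegal query. Every input either reaches a full leaf or meets exactly one exit.

The path of a full leaf queries exactly one candidate and one address feature in each gadget $t\in[T]$. The answers to its address queries form the *address* $a'$ of the leaf. Let $f_{t,\alpha,k}(\phi)$ be the number of full leaves of $\phi$ whose path queries $u_{t,k}$ and whose address satisfies $a'_{<t}=\alpha$ and $a'_t=-1$. Note that this sign is opposite to the one in $\xi_{t,\alpha,k}$.

Each leaf is counted at most $T$ times, so the first part of (10) holds with $F=B2^{B-1}$. For the second part, fix a signal point with address $a$. Suppose that $\xi_{t,\alpha,k}\neq0$ at this point and that $f_{t,\alpha,k}$ counts a leaf with address $a'$. Then $t$ is the first position where $a$ and $a'$ differ, $\alpha=a_{<t}$, and $k$ is determined by the leaf. So each leaf is counted by at most one $f_j$ with $\xi_j\ne0$. Full leaves whose paths occur in both trees cancel, and there are at most $d_{\mathrm{DT}}(\phi,\phi')$ others. This proves (10).

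**Accuracy.** For a tree $\phi$, let $\delta$ be the probability that an anchor meets an exit. We use three claims.

**Claim C.4.** $\mathrm{acc}^*/\eta\ge2+\gamma/40$.

**Claim C.5.** *Every $\phi\in\mathcal T_B$ satisfies $\mathrm{anc}(\phi)\le1-\delta/16$.*

**Claim C.6.** *Every $\phi\in\mathcal T_B$ and every $\theta$ satisfy $2^r\mathrm{sig}_\theta(\phi)\le1+4\gamma^2+\gamma\sqrt{3\delta+Z}$.*

We first derive the lemma from the claims. Since $\gamma\sqrt{3\delta}\le\delta/16+12\gamma^2$, (12) and Claims C.5 and C.6 give
$$\mathrm{acc}_\theta(\phi)/\eta\le2+16\gamma^2+\gamma\sqrt Z\le2+0.008\gamma+\gamma\sqrt Z.$$
On the other hand, Lemma C.2 and Claim C.4 give
$$\mathbf E\,\mathrm{acc}_\theta(\phi)/\eta\ge(1-3\epsilon)(2+\gamma/40)\ge2+\gamma/40-7\epsilon=2+0.018\gamma.$$
Hence $\mathbf E\sqrt Z\ge0.01$ and $\mathbf EZ\ge10^{-4}$. Lemma C.1 yields $\beta\gtrsim B2^B\sqrt{rB}\,\log K/(\epsilon n)$, as required. $\square$

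*Proof of Claim C.4.* We describe a tree that depends on $\theta$. For $t=1,\dots,T$, let $\alpha$ be the answers to the earlier address queries. Query the candidate $u_{t,k}$ that maximizes $\theta_{t,\alpha,k}$, call its answer $\sigma_t$, and query $v_{t,\sigma_t}$. Then query all fillers. Let $\Pi$ be the product of the address and filler answers, and put $\sigma=(\sigma_1,\dots,\sigma_T)$. Finally, query $o_+$ if $\Pi=\mathrm{Maj}_1(\sigma)$ and $o_-$ otherwise. If the answer is $o'$, output
$$(\Pi o',\ \mathrm{Maj}_2(\sigma),\dots,\mathrm{Maj}_r(\sigma)).$$
This tree has depth $B$ and is correct on every anchor. On a signal point, it outputs $(\mathrm{Maj}_b(\sigma))_{b\in[r]}$.

Given $\theta$, $a$, and $y$, the signs $\sigma_ty_{b(t)}$ are independent with means $1[a_t=+1]\max_k\theta_{t,a_{<t},k}$. Different $t$ involve disjoint coordinates of $\theta$. Averaging over $\theta$ and then over $a$ therefore makes these signs independent with a common mean $\mu$. By (11), $\mu\in[\tau/8,\tau]$. The expected signal accuracy is $p(\mu)^r$, where $p(\mu)$ is the probability that $m$ independent signs of mean $\mu$ have a positive sum.

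Write $m=2l+1$. We have $\binom{2l}l4^{-l}\ge1/\sqrt{2m}$, and $(1-\nu^2)^l\ge1-\gamma^2\ge3/4$ for $0\le\nu\le\tau$. On this interval,
$$p'(\nu)=\frac m2\binom{2l}l4^{-l}(1-\nu^2)^l\ge\frac{\sqrt m}4.$$
As $p(0)=1/2$, we obtain
$$2^rp(\mu)^r\ge\Big(1+\frac{\tau\sqrt m}{16}\Big)^r\ge1+\frac{\tau\sqrt{rT}}{16}\ge1+\frac\gamma{40}.$$
The claim follows from (12). $\square$

*Proof of Claim C.5.* Consider only leaves that anchors reach with positive probability. Call such a leaf *decisive* if the answers on its path determine all gadget values. Given the leaf, the gadget values are independent, and an undetermined value takes each sign with probability at least $1/4$. A leaf that is not decisive therefore errs on $y_1$ with probability at least $1/4$. It suffices to show that an anchor reaching a given exit $h$ ends at such a leaf with probability at least $1/4$.

Determining the value of a gadget $t\in[T]$ takes at least two queries, and each other gadget takes at least one. These numbers sum to $B$. The path of a decisive leaf thus makes exactly these numbers of queries and no others.

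If $h$ is a leaf or queries a dummy, no leaf at or below $h$ is decisive. The same holds if $h$ illegally queries a gadget that was queried before. Indeed, this query either exceeds the number allowed for the gadget, or is a second query to some gadget $t$ that leaves its value undetermined.

In the remaining case, $h$ queries $v_{t,\sigma}$ in a gadget $t$ that was not queried before. Given that the anchor reaches $h$, we have $c_t=-\sigma$ and $v_{t,+}\ne v_{t,-}$ with probability $1/4$. On this event, no single further query determines the value of gadget $t$, so the leaf reached is not decisive. $\square$

*Proof of Claim C.6.* Let $\mathbf E_0$ and $\Pr_0$ refer to a signal input drawn with parameter zero, while $\mu_{t,k}$ is still defined by the given $\theta$. Under $\Pr_0$, the candidates are uniform signs, independent of each other and of the address and fillers. Let $N(x)$ be the set of pairs $(t,k)$ such that $\phi$ queries $u_{t,k}$ on $x$. Define
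$$S_b=\sum_{(t,k)\in N(x),\ b(t)=b}\mu_{t,k}u_{t,k},\qquad R=\sum_{b=1}^r|S_b|,\qquad W=\mathbf E_0\sum_{(t,k)\in N(x)}\mu_{t,k}^2.$$

We first bound the accuracy in terms of $W$. Labels outside $\{\pm1\}^r$ are never correct, and relabeling leaves changes neither $\delta$ nor $Z$, so assume that $\phi$ uses no such label. Then
$$2^r\mathrm{sig}_\theta(\phi)=\mathbf E_0\prod_{t,k}\big(1+\mu_{t,k}u_{t,k}\,\phi(x)_{b(t)}\big)\le\mathbf E_0\,e^R.$$
For the inequality, condition on the address, the fillers, and the leaf reached. The factors outside $N(x)$ average to one, and the others are bounded using $1+s\le e^s$.

Given the address and the fillers, each newly queried candidate is a fresh uniform sign. The sums $S_b$ are thus built from at most $B$ martingale increments in total, each of absolute value at most $\tau$. It follows that $\sum_b\mathbf E_0S_b^2=W$, and so $\mathbf E_0R\le\sqrt{rW}$. It also follows that
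$$\mathbf E_0\exp\Big(s\sum_b\sigma_bS_b\Big)\le e^{s^2B\tau^2/2}\qquad(s\in\mathbb R,\ \sigma\in\{\pm1\}^r).$$
Taking $s=r/\gamma$ and summing over $\sigma$ gives $\mathbf E_0e^{rR/\gamma}\le(2\sqrt e)^r$. By Jensen's inequality, $\mathbf E_0e^{R/\gamma}\le2\sqrt e<4$. Comparing power series gives $e^R\le1+R+\gamma^2e^{R/\gamma}$. Therefore
$$2^r\mathrm{sig}_\theta(\phi)\le1+4\gamma^2+\sqrt{rW}.$$
Since $\gamma^2=rB\tau^2$, it remains to prove $W\le B\tau^2(3\delta+Z)$.

An anchor reaches a given clean node of depth $d$ with probability exactly $2^{-d}$. Under $\Pr_0$, this probability is at most $2^{1-d}$, because every query on the path, except possibly one to the last gadget, reads a fresh uniform sign. In particular, an exit is met with probability at most $2\delta$ under $\Pr_0$.

Let $I_{t,k}$ be the event that the input visits a clean node that legally queries $u_{t,k}$. For each $t$, at most one of these events occurs. On an input that reaches a full leaf, $N(x)$ consists of the pairs for which $I_{t,k}$ occurs. Any other input has $\sum_{N(x)}\mu_{t,k}^2\le B\tau^2$. Hence
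$$W\le2\delta B\tau^2+\tau\sum_{t,\alpha,k}\theta_{t,\alpha,k}\Pr\nolimits_0[I_{t,k},\ a_{<t}=\alpha,\ a_t=+1].$$
No feature of gadget $t$ is read above a legal query to $u_{t,k}$. Negating $a_t$ therefore preserves $I_{t,k}$, $a_{<t}$, and $\Pr_0$, and we may replace $a_t=+1$ by $a_t=-1$ in the sum.

After this replacement, inputs that meet an exit contribute at most $2\delta T\tau^2\le\delta B\tau^2$ to the second term. Inputs that reach a full leaf contribute at most
$$\tau\,2^{1-B}\sum_j\theta_jf_j(\phi)=B\tau^2Z.$$
This gives the required bound on $W$. $\square$

### C.3 THE REMAINING CASES

**Lemma C.7.**

1. *If $B\le2$ and $M\ge C$, then $\beta\gtrsim\log M/(\epsilon n)$.*
2. *If $|\mathcal Y|\ge C4^B$, then $\beta\gtrsim2^B\log|\mathcal Y|/(\epsilon n)$.*
3. *In all cases, $\beta\gtrsim1/(\epsilon n)$.*

*Proof.* In the first two parts, take $\tau=32\epsilon$, so that $(1-3\epsilon)(1+\tau/4)\ge1+\tau/8$.

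(1) Let $K=M$ and $J=[K]$. The label $y$ is a uniform sign, and given $y$, the coordinates $x_k$ are independent with means $\theta_ky$. Thus $\xi_k=x_ky$. Let $f_k$ count the nodes that query $x_k$. Then (10) holds with $F=3$.

The joint law of $y$ and the coordinates used by $\phi$ is within total variation distance $\frac12\sum_k\theta_kf_k(\phi)$ of its law under $P_0$. Hence $\mathrm{acc}_\theta(\phi)\le(1+3\tau Z)/2$. Querying the best coordinate gives $\mathrm{acc}^*\ge(1+\tau/4)/2$ by (11). Lemma C.2 gives $\mathbf EZ\ge1/24$, and Lemma C.1 applies.

(2) Let $K=\lfloor|\mathcal Y|/2^{B+1}\rfloor\ge\sqrt{|\mathcal Y|}$ and $J=\{\pm1\}^B\times[K]$. Use the labels $(a,k,\sigma)\in J\times\{\pm1\}$. Let $x^a$ be the input that begins with $a$ and has all other coordinates equal to $+1$. Set
$$P_\theta\big(x^a,(a,k,\sigma)\big)=\frac{1+\sigma\theta_{a,k}}{2^{B+1}K},\qquad f_{a,k}(\phi)=1[\phi(x^a)=(a,k,+1)].$$
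At each point, at most one $\xi_j$ is nonzero, so (10) holds with $F=2^B$. Every tree satisfies $\mathrm{acc}_\theta(\phi)\le(1+\tau Z)/(2K)$. Reading $a$ and predicting the best label gives $\mathrm{acc}^*\ge(1+\tau/4)/(2K)$ by (11). Lemma C.2 gives $\mathbf EZ\ge1/8$, and Lemma C.1 applies.

(3) We use a telescoping argument like that of Sakaue et al. (2026) for two-candidate elections. Fix an input $x$ and two labels $+$ and $-$. Let $\mathcal L_j$ consist of $j$ copies of $(x,+)$ and $n-j$ copies of $(x,-)$ in uniformly random order. Let $g(j)$ be the probability that $A(\mathcal L_j)$ predicts $+$ on $x$.

Deleting a random negative point from $\mathcal L_j$ and deleting a random positive point from $\mathcal L_{j+1}$ give the same distribution. Trees with different predictions are at distance at least one. For $n/4\le j\le3n/4$, it follows that
$$|g(j+1)-g(j)|\le\frac{n\beta}{n-j}+\frac{n\beta}{j+1}\le8\beta.$$
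If $|j-n/2|\ge2\epsilon n$, any prediction other than the majority label loses at least $4\epsilon n$, while the expected loss is at most $\epsilon n$. So $g(j)\ge3/4$ for $j\ge n/2+2\epsilon n$, and $g(j)\le1/4$ for $j\le n/2-2\epsilon n$. Since $\epsilon n\ge1$ by (7), we get $1/2\le8\beta(4\epsilon n+2)\le48\beta\epsilon n$. $\square$

*Proof of Theorem 6.1.* It suffices to show that $\epsilon n\beta/2^B$ is at least a constant multiple of each of the two terms in (1).

Consider the first term. If $M\ge C$, use Lemma C.3 when $B\ge3$ and Lemma C.7(1) when $B\le2$. If $M<C$, then $B\le\sqrt C$, so both $2^B$ and the first term are bounded by absolute constants, and Lemma C.7(3) suffices.

For the second term, use Lemma C.7(2) if $|\mathcal Y|\ge C4^B$. Otherwise $\log|\mathcal Y|=O(B)$, and the second term is at most a constant multiple of the first. $\square$
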